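# A Complexity Dichotomy for the Unicast Capacity of Linear Deterministic Relay Networks with Binary-Encoded Gains and Finite-Resolution Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Shi and Ramamoorthy finds the unicast capacity of a linear deterministic relay network in time polynomial in the number $q$ of signal levels. A channel gain, however, takes only $O(\log q)$ bits to write down. We study how far the dependence on $q$ can be reduced for layered shift networks over $GF(2)$, with gains written in binary, when some relays are *coarse*, that is, able to transmit only on their most significant levels.

We prove a dichotomy for every fixed choice of layer sizes and of relays allowed to be coarse. The capacity is #P-hard if some hop has at least four transmitters, at least two of which may be coarse, and at least three receivers. Otherwise it is computable in time polynomial in $\log q$. The smallest hard network has nine nodes. Under the exponential time hypothesis, its capacity cannot be found in time $q^{o(1/(\log\log q)^2)}$. For networks with a growing number $N$ of nodes, the capacity can be found in time $N^{O(1)}q^{1+o(1)}$, while time $N^{O(1)}q^{1-\varepsilon}$ is impossible under the randomized strong exponential time hypothesis. These lower bounds all use two coarse relays.

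## I. Introduction

The deterministic model of Avestimehr, Diggavi and Tse [1] replaces a wireless signal by its binary expansion. A link of gain $n$ delivers the $n$ most significant bits, and bits that reach a receiver at the same level are added modulo two. The unicast capacity $C$ is the least rank of a cut separating the source from the destination.

A transmitter whose constellation has $2^p$ points controls only the first $p$ bits of its signal. For example, with $p=2$ and $n=4$, its two bits arrive at the fourth and third levels above the noise, and it cannot reach the two levels below them. We call such a transmitter coarse. The shift model of [1] has no coarse transmitters. The min-cut theorem of [1] and the algorithms below allow arbitrary edges between levels, so they cover both cases.

Amaudruz and Fragouli [2] gave a path augmentation algorithm for finding $C$. Shi and Ramamoorthy [3] lowered its cost to $O(|\mathcal V_x|C^4+d|\mathcal V_x|C^3)$, where $|\mathcal V_x|$ counts the transmitting levels and $d$ is their largest degree. On a fixed topology with largest gain $q$, this is $O(q^5)$. Yazdi and Savari [4] used submodular minimization, and Goemans, Iwata and Zenklusen [5] used linking systems and matroid algorithms. Their bounds for finding $C$ are roughly cubic in $q$.

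All these algorithms treat each signal level separately. In this respect they resemble unit-by-unit augmentation in a wired network, where the dependence on the magnitudes of the capacities can be removed [6]. We ask whether it can be removed here as well.

For fixed layer sizes we give a complete answer. The only obstacle is a hop with at least four transmitters, two of them possibly coarse, and at least three receivers. The boundary is not symmetric: three transmitters are easy with any number of receivers, whereas four transmitters and three receivers are #P-hard. In particular, all layered networks with at most six relays are easy, and one with seven relays is hard. When the number of relays may grow, we show that the optimal exponent of $q$ is one, assuming the randomized strong exponential time hypothesis. Our algorithms compute the value $C$ and do not list paths. We know of no earlier published hardness result for the unicast capacity of these networks.

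The closest earlier hardness results concern sparse polynomials and sparse circulant matrices [7]–[9]. In those results the number of terms grows with the input, whereas a fixed network offers only a constant number of gains. We borrow several tools:

- bitwise masking through parities of binomial coefficients, from Jones and Matiyasevich [10];
- parallel Boolean operations on long words, as in [11];
- the rank argument behind Blahut's theorem [12];
- orbit counting [16] and structured linear algebra [18], for the upper bounds;
- the Subset Sum lower bound of [20], for growing networks.

Section II defines the model. Section III constructs the hard networks and develops rank algorithms for the remaining cases. Section IV states and proves the theorems, and Section V concludes.

## II. Notations and Definitions

As in [3], a radio is a *super node* and its signal levels are *nodes*. A *shift network* has $N$ super nodes in $L$ layers, with at most $M$ in each layer. The first layer is the source $S$ and the last is the destination $D$.

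Every super node $u\ne D$ has a *resolution* $p_u\ge1$. Every pair $u,v$ in consecutive layers has a *gain* $n_{uv}\ge0$. These integers are the input, and they are written in binary. Let $q$ be the largest gain.

Super node $u$ has transmitting nodes $0,\dots,p_u-1$, and super node $v$ has receiving nodes $1,\dots,q$. Node $z$ of $u$ is joined to node $n_{uv}-z$ of $v$ whenever $z<n_{uv}$. We may assume $p_u\le q$. Equivalently, $u$ sends a polynomial $f_u\in\mathbb F_2[x]$ of degree less than $p_u$, and $v$ observes the terms of negative degree in
$$\sum_u x^{-n_{uv}}f_u. \tag{1}$$
We call $u$ *full* if $p_u\ge\max_v n_{uv}$, and *coarse* otherwise.

The value of a cut is the rank over $\mathbb F_2$ of the adjacency matrix of the edges leaving its source side. The capacity $C$ is the minimum cut value [1], and the cut value is a submodular function of the source side [4].

A *layer cut* separates one layer from the next. A *block* consists of some transmitters in one layer, some receivers in the next, and the adjacency matrix between them. The matrix of any cut is a direct sum of blocks, one from each layer cut. The rank of a block is $\sum_u p_u$ minus the dimension of its kernel, which is the space of inputs for which every receiver observes zero.

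**Definition 1.** A *shape* specifies the number of layers, the size of each layer, and a set of marked super nodes. A network has this shape if its layer sizes agree and all its coarse super nodes are marked. A layer cut of a shape is *critical* if it has at least four transmitters, at least two of which are marked, and at least three receivers.

We write $\operatorname{ord} f$ for the least degree of a term of $f$, with $\operatorname{ord}0=\infty$. We write $a\mathbin{\&}b$ for the bitwise AND of nonnegative integers, and $a^+=\max(a,0)$.

The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas of size $\sigma$ cannot be decided in time $2^{o(\sigma)}$, where the size is the number of variables plus the number of clauses [19]. The randomized strong exponential time hypothesis (randomized SETH) says that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $r$ variables has no bounded-error algorithm with time $O(2^{(1-\varepsilon)r})$.

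## III. Our Constructions

### A. Construction Outline

We first show that the rank of any block is the capacity of a network. We then exhibit a block with four transmitters and three receivers whose rank is governed by a window of coefficients of the series
$$h=\sum_{j\ge 0}h_jx^j=\frac1{1+x^\alpha+x^\beta+x^\gamma}\in\mathbb F_2[[x]]. \tag{2}$$
The three exponents can be chosen to write the truth table of a formula into this window. Finally, we show how to compute the rank of every block that can occur in a noncritical layer cut.

### B. Preliminaries

**Lemma 1.** Consider a block with total resolution $P$, with $r$ receivers, and with all gains at most $n$. Place it in any layer cut, other than the first and the last, that has room for it. The other gains and resolutions can be chosen so that every super node except the transmitters of the block is full, $q=\max(P,rn)$, and $C$ equals the rank of the block.

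*Proof.* Select one super node in each of the other layers. Join those before the block into a path with gains $P$, and give the last of them gain $P$ to every transmitter of the block. Give the $j$th receiver gain $jn$ to the next selected super node, and continue to $D$ with gains $rn$. All remaining gains are zero.

The layer cut containing the block shows that $C$ is at most its rank. Conversely, $S$ can broadcast $P$ bits to the transmitters, each of which forwards its own share. Each receiver forwards its $n$ observed bits on its top $n$ levels, and these arrive on disjoint levels. Thus $D$ learns the output of the block on an arbitrary input, so the rank is an achievable rate. ∎

### C. The Nine-Node Network

Let $\alpha,\beta,\gamma,t,k$ be positive integers, and put $n=t+k$. Table I defines a block. With $S$ and $D$ added, it is a network of nine super nodes in which only $U_1$ and $U_4$ are coarse.

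**TABLE I**

| Transmitter | Resolution | Gain to $V_1$ | Gain to $V_2$ | Gain to $V_3$ |
|---|---|---|---|---|
| $U_1$ | $t$ | $n$ | $(n-\alpha)^+$ | $n$ |
| $U_2$ | $n$ | $n$ | $(n-\beta)^+$ | $(n-\gamma)^+$ |
| $U_3$ | $n$ | $0$ | $n$ | $n$ |
| $U_4$ | $k$ | $0$ | $0$ | $n$ |

**Lemma 2.** This block has rank $3n-k+\operatorname{rank}H$, where $H=(h_{t+i-j})_{0\le i,j<k}$ is formed from (2), with $h_j=0$ for $j<0$.

*Proof.* By (1), the kernel is given by the following congruences modulo $x^n$:
$$f_1+f_2\equiv0,\qquad x^\alpha f_1+x^\beta f_2+f_3\equiv0,\qquad f_1+x^\gamma f_2+f_3+f_4\equiv0.$$
The first two determine $f_2$ and $f_3$ from $f_1$. The third then reads $f_1\equiv hf_4$. Hence a polynomial $f_4$ of degree less than $k$ extends to a kernel vector exactly when the coefficients of $x^t,\dots,x^{n-1}$ in $hf_4$ vanish, and the extension is unique. The kernel therefore has dimension $k-\operatorname{rank}H$. The total resolution is $3n$. ∎

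### D. Programming the Gains

To keep the gains short, we first lay out a formula so that its constraints use few distinct distances.

**Lemma 3.** From a 3-CNF formula of size $\sigma\ge4$, one can compute in polynomial time a system of constraints on bits $z_0,\dots,z_{W-1}$, with $W=O(\sigma\log\sigma)$, such that:

1. The first bits are the variables of the formula, in any prescribed order. Restriction to these bits is a bijection from solutions to satisfying assignments.
2. Each constraint has the form $z_l\vee z_{l-1}\vee z_{l-2}$, or the form $z_l\oplus z_{l-e}=c$ with $e\ge1$. No pair of positions occurs in two constraints of the second form.
3. Only $O(\log\sigma)$ distances $e$ occur.

*Proof.* After the variables, allot three consecutive positions to each clause, to hold the values of its literals. Repeat a literal if the clause is shorter. Add further copies of one variable until there are $2^r=O(\sigma)$ positions, with $r\ge2$.

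Let $\pi$ permute cyclically the positions belonging to each variable. Consistency of the copies is expressed by equations $z_{\pi(l)}\oplus z_l=c_l$, where $c_l$ records a change of sign.

The Beneš network [13] gives, in polynomial time, a factorization $\pi=\pi_{2r-1}\circ\cdots\circ\pi_1$ in which each permutation $\pi_j$ can change only one fixed binary digit of its argument. Append $2r-1$ rows of $2^r$ bits each, and impose
$$z_{j2^r+\pi_j(l)}=z_{(j-1)2^r+l}\qquad(1\le j\le 2r-1,\ \ 0\le l<2^r).$$
These equations determine the new bits and put a copy of $z_l$ at position $(2r-1)2^r+\pi(l)$. Use that copy in place of $z_l$ in the consistency equation. The distances are now $2^r$, the numbers $2^r\pm2^j$ for $j<r$, and $(2r-1)2^r$. ∎

**Lemma 4.** Let $\Phi(i,y)$ be a 3-CNF formula of size $\sigma$. Its variables are the $m$ bits of an integer $i$, where $m$ is a positive multiple of four, and a possibly empty list $y$. One can compute in polynomial time positive integers $\alpha,\beta,\gamma,\tau$ with $O(\sigma\log^2\sigma)$ bits such that the series (2) satisfies
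$$h_{\tau+i}\equiv\#\{y:\Phi(i,y)\text{ holds}\}\pmod2\qquad(0\le i<2^m).$$

*Proof.* Put $m=4m'$ and $\bar\imath=2^m-1-i$. Apply Lemma 3, ordering the variables so that $z_{jm'+l}$ is bit $4l+j$ of the index, for $0\le j<4$ and $0\le l<m'$. Put $Z=16^{m'+W}$. In this proof, *digit $l$* means the hexadecimal digit of weight $16^{m'+l}$.

*Step 1: tests.* A *test* on an integer $0\le s<Z$ is a condition
$$(\lambda s+\mu\bar\imath+\nu)\mathbin{\&}\kappa=0,$$
where $\lambda,\mu,\nu,\kappa$ are nonnegative integers independent of $i$. We use the following tests. All parameters and digits that are not specified are zero.

- *Format.* Take $\lambda=1$ and $\kappa=Z-1-\sum_{l=0}^{W-1}16^{m'+l}$. This test passes exactly when $s=\sum_l z_l16^{m'+l}$ for some bits $z_l$. The descriptions below assume this form.
- *One test for each distance $e$.* Take $\lambda=1+16^e$. For each constraint $z_l\oplus z_{l-e}=c$, let digit $l$ of $\nu$ be $c$, and let digit $l$ of $\kappa$ be $1$. No hexadecimal carry occurs, so the test checks exactly these constraints.
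- *Clauses.* Take $\lambda=1+16+16^2$. For each clause ending at $l$, let digit $l$ of $\nu$ be $7$, and let digit $l$ of $\kappa$ be $4$. The resulting digit is $7$ if the clause fails, and is $8$, $9$ or $10$ otherwise. Of these, only $7$ contains the bit of weight $4$.
- *Index.* Take $\lambda=\sum_{j=0}^3 2^j16^{(3-j)m'}$, $\mu=\nu=16^{4m'}$ and $\kappa=(2^m-1)16^{4m'}$. No carry occurs in $\lambda s$, and its digits $3m',\dots,4m'-1$ spell the index $i'$ stored in $z$. The test says $i'+\bar\imath+1\equiv0\pmod{2^m}$, that is, $i'=i$.

Thus exactly $\#\{y:\Phi(i,y)\text{ holds}\}$ integers $s$ pass all the tests.

*Step 2: merging the tests.* Number the tests $1,\dots,J-1$, where $J=O(\log\sigma)$. Add two vacuous tests, numbered $0$ and $J$, with $\lambda=1$ and $\mu=\nu=\kappa=0$. Choose a power of two $Q$ with $O(W)$ bits that exceeds $Z$, every $\kappa_j$, and every possible value of $\lambda_js+\mu_j\bar\imath+\nu_j$. Set
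$$a=Q^{J+1},\quad b=\sum_j\lambda_jQ^j,\quad c=\sum_j\mu_jQ^j,\quad u_0=\sum_j\nu_jQ^j,\quad K=\sum_j\kappa_jQ^j.$$
Test $0$ makes $b$ odd, so $\gcd(a,b)=1$. Test $J$ gives
$$0\le u_0+c\bar\imath<Q^J\le b. \tag{3}$$
For $0\le s<Z$, the base-$Q$ digits of $u_0+c\bar\imath+bs$ are the numbers $\lambda_js+\mu_j\bar\imath+\nu_j$. Hence this integer is less than $a$, and its AND with $K$ is zero exactly when all tests pass. Also $K<a$ and $c\ge1$.

*Step 3: the exponents.* Put
$$v_0=a(Z-1)+K,\qquad t_0=a\bigl(u_0+c(2^m-1)\bigr)+bv_0,\qquad B=t_0+1,$$
$$\alpha=Ba,\qquad\beta=Bb,\qquad\gamma=Bac+1,\qquad\tau=Bt_0.$$
These numbers have $O(JW)=O(\sigma\log^2\sigma)$ bits.

In characteristic two, $(1+E)^{-1}=\prod_{j\ge0}(1+E^{2^j})$ for every series $E$ without constant term. Consequently
$$h=\prod_{j\ge0}\bigl(1+x^{\alpha2^j}+x^{\beta2^j}+x^{\gamma2^j}\bigr).$$
So $h_{\tau+i}$ is the parity of the number of triples of nonnegative integers with
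$$\alpha u+\beta v+\gamma w=\tau+i,\qquad u\mathbin{\&}v=u\mathbin{\&}w=v\mathbin{\&}w=0. \tag{4}$$

We have $i<B$, $\tau+i<B^2$ and $\gamma>B$. The equation in (4) therefore gives $w<B$ and $w\equiv i\pmod B$, so $w=i$. It reduces to
$$au+bv=a(u_0+c\bar\imath)+bv_0.$$
Since $\gcd(a,b)=1$, its integer solutions are
$$u=u_0+c\bar\imath+bs,\qquad v=a(Z-1-s)+K\qquad(s\in\mathbb Z).$$
By (3) and $K<a$, both are nonnegative exactly when $0\le s<Z$.

For such $s$ we have $u<a$, so $u\mathbin{\&}v=u\mathbin{\&}K$. This vanishes exactly when $s$ passes all tests. In that case $2^m$ divides $s$. Since $u\equiv s$ and $v\equiv0$ modulo $Q$, it also divides $u$ and $v$, so the other two AND conditions hold. The solutions of (4) therefore correspond bijectively to the integers $s$ that pass all tests. ∎

The next lemma converts these parities into an exact count.

**Lemma 5.** Given a Boolean formula $\varphi$ with $r$ variables and $\#\varphi$ satisfying assignments, one can compute in polynomial time parameters $\alpha,\beta,\gamma,t,k$ for which $\operatorname{rank}H=(2r+3)\,\#\varphi$.

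*Proof.* Put $d=2r+3$. The field $\mathbb F_{2^d}$ and a normal basis over $\mathbb F_2$ can be constructed in deterministic time polynomial in $d$ [14], [15]. In this basis, squaring shifts the coordinates cyclically, and every coordinate of the element $1$ equals one.

Let $A$ be the set of elements whose coordinate vector is a cyclic shift of
$$1\,1\,0\,y_1\,0\,y_2\,0\cdots y_r\,0$$
for some satisfying assignment $y$. Such a cyclic word has exactly one pair of adjacent ones. Hence $|A|=d\,\#\varphi$.

The set $A$ is closed under squaring. So the power sums $\eta_i=\sum_{\xi\in A}\xi^i$ satisfy $\eta_i^2=\eta_i$ and lie in $\mathbb F_2$. It follows that $\eta_i$ is the parity of the number of $\xi\in A$ for which the first coordinate of $\xi^i$ is one.

Let $m$ be the least multiple of four exceeding $d$. For $i<2^m$, the last condition on $(i,\xi)$ is decided by a circuit of polynomial size. Introducing a variable for each gate turns the circuit into a 3-CNF formula without changing the number of solutions for any $i$. Lemma 4 now gives $h_{\tau+i}=\eta_i$ for $i<2^m$.

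Take $k=2^{m-1}$ and $t=\tau+k-1$. Reversing the columns of $H$ gives
$$(\eta_{i+j})_{0\le i,j<k}=V^{\mathsf T}V,\qquad V=(\xi^j)_{\xi\in A,\ 0\le j<k}.$$
Since $k\ge|A|$, the Vandermonde matrix $V$ is surjective and $V^{\mathsf T}$ is injective. Their product has rank $|A|$, and rank does not change under field extension. ∎

### E. Accelerating the Rank Computation

We now turn to the easy blocks. A *monomial system* has unknown Laurent polynomials $f_i$, each supported in a prescribed interval of degrees. It has one condition
$$\operatorname{ord}\Bigl(\sum_iG_{ji}f_i\Bigr)\ge\theta_j$$
for each row $j$ of a matrix $G$ whose entries are zero or powers of $x$. Each condition is a list of scalar equations in the coefficients of the $f_i$. The kernel of a block is such a system, with entries $x^{-n_{uv}}$ and all thresholds $\theta_j$ equal to zero. Below, polynomial time refers to the binary length of the data.

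We use the orbit-counting theorem of Agol, Hass and Thurston [16, Theorem 12]. Given $r$ isometries between subintervals of $\{1,\dots,n\}$, it computes the number of classes of the equivalence relation they generate in time polynomial in $r\log n$.

**Lemma 6.** Suppose that every scalar equation of a monomial system contains at most two unknowns, or that every scalar unknown occurs in at most two equations. Then the dimension of the solution space can be computed in polynomial time. This applies in particular if $G$ has at most two columns or at most two rows.

*Proof.* It suffices to find the rank of the scalar matrix. Its ones form diagonal segments, at most one for each entry of $G$. After transposing if necessary, each scalar row has at most two ones.

Cut the set of scalar rows at all endpoints of the segments. On each resulting interval, the equations are trivial, or say $y_l=y_{l+e}$ for $l$ in an interval, or say $y_l=0$ for $l$ in an interval. The second kind is an isometry. For the third kind, identify consecutive points of the interval, and identify one endpoint with a single extra point representing zero. The nullity is the number of equivalence classes minus one. ∎

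**Lemma 7.** The rank of a block with three transmitters and any number of receivers can be computed in polynomial time, for arbitrary resolutions.

*Proof.* Let $\rho\le3$ be the rank of $G$ over $\mathbb F_2(x)$, and choose a $\rho\times\rho$ minor of least order. Both can be found by expanding all minors. By Cramer's rule, every row of $G$ is a combination of the rows of this minor, with coefficients that are ratios of $\rho\times\rho$ minors to the chosen one. These coefficients lie in $\mathbb F_2[[x]]$. Since all thresholds are zero, the other rows are redundant.

If $\rho\le2$, apply Lemma 6. Otherwise we have a $3\times3$ matrix of powers of $x$. The following operations preserve the dimension of the solution space:

- multiplying a row or column by a power of $x$, while shifting its threshold or interval accordingly;
- dividing a row by a power series with constant term one;
- choosing a set of rows and replacing one of least threshold by their sum.

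Let $\mu$ be the least degree among the six terms in the expansion of $\det G$.

*Case 1: two rows are proportional on two columns.* Scale the rows to agree on those columns, and replace one of them by their sum. The new row involves at most one $f_i$, so it only imposes a lower bound on $\operatorname{ord}f_i$. Shorten the interval of $f_i$ accordingly and delete the row. Two rows remain, and Lemma 6 applies.

*Case 2: $\operatorname{ord}\det G=\mu$.* The cofactor of $G_{ji}$ has order at least $\mu-\deg G_{ji}$. By Cramer's rule, every solution satisfies
$$\operatorname{ord}f_i\ge\min_j(\theta_j-\deg G_{ji}).$$
The coefficient of $x^z$ in $f_i$ occurs in an equation of row $j$ exactly when $z<\theta_j-\deg G_{ji}$. Thus every scalar unknown that occurs in all three rows is forced to vanish. Remove these unknowns by shortening the intervals, and apply Lemma 6.

*Case 3: neither case above holds.* A positive even number of permutations then give terms of degree $\mu$. Two permutations of opposite parity in $S_3$ differ by a transposition, and equality of their terms would give Case 1. So exactly two permutations attain $\mu$, and they have the same parity.

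Permute rows and columns so that these two terms use the six off-diagonal entries. These entries form a six-cycle in the bipartite graph of rows and columns. Scaling makes five of them equal to one, and equality of the two terms makes the sixth equal to one as well. Hence
$$G=\begin{pmatrix}x^{e_1}&1&1\\1&x^{e_2}&1\\1&1&x^{e_3}\end{pmatrix},\qquad \det G=x^{e_1}+x^{e_2}+x^{e_3}+x^{e_1+e_2+e_3}.$$
Here $e_1,e_2,e_3>0$, because only the two chosen terms attain the minimum degree.

Suppose two exponents agree, say $e_1=e_2$. The first two rows sum to $(1+x^{e_1})(1,1,0)$, so one of them can be replaced by $(1,1,0)$. This agrees with the third row on two columns, and the procedure of Case 1 applies.

Suppose instead that the exponents are distinct, so that $\operatorname{ord}\det G=\min_i e_i$. Replace one row by the sum of all three, which is $(x^{e_1},x^{e_2},x^{e_3})$. The determinant is unchanged, and each of its six terms now has degree at least $\min_i e_i$. So Case 2 applies. ∎

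**Lemma 8.** The rank of a block with at most one coarse transmitter can be computed in time $M^{O(M)}(\log q)^{O(1)}$.

*Proof.* Let $n\le q$ bound the gains of the block, and put $R=\mathbb F_2[x]/(x^n)$. If all transmitters are full, the block has the same rank over $\mathbb F_2$ as the $R$-linear map with entries $x^{n-n_{uv}}$.

Lift this matrix in any way to $\mathbb F_2[[x]]$. Let its nonzero Smith invariants be $x^{e_1},x^{e_2},\dots$, with $e_1\le e_2\le\cdots$. Then $\delta_j=e_1+\dots+e_j$ is the least order of a $j\times j$ minor. With $\delta_0=0$, the rank of the block is
$$\sum_j(n-e_j)^+=\max_{j\ge0}\,(jn-\delta_j). \tag{5}$$
Expanding all minors evaluates (5) in the stated time.

Now let $u$ be the only coarse transmitter. Use (5) to find the rank $\rho_0$ with $u$ deleted and the rank $\rho_1$ with $u$ made full. The image of the other transmitters is an $R$-submodule. Modulo this submodule, the column of $u$ generates a cyclic module of dimension $\rho_1-\rho_0$, which is isomorphic to $\mathbb F_2[x]/(x^{\rho_1-\rho_0})$. The required rank is therefore $\rho_0+\min(p_u,\rho_1-\rho_0)$. ∎

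## IV. Analysis

### A. Complexity Analysis

**Theorem 1.** The capacity of a shift network can be computed deterministically in time

1. $(N\log q)^{O(1)}$, if every layer cut has at most three transmitters or at most two receivers;
2. $M^{O(M)}(N\log q)^{O(1)}$, if the network has a shape with no critical layer cut;
3. $N^{O(1)}q(\log q)^{O(1)}$, in all cases.

*Proof.* As in [4], minimize the cut value by submodular function minimization. This takes $N^{O(1)}$ cut evaluations and polynomial additional time [17]. Each evaluation is a sum of ranks of blocks. Lemmas 6 and 7 give part 1, and adding Lemma 8 gives part 2.

For part 3, list the levels of every super node from the most significant down. The matrix of a block then has at most $Nq$ rows and columns. It is an array of at most $N\times N$ Toeplitz matrices.

Subtract from it its own shift by one step along the diagonal. The difference is supported on the first rows and first columns of these Toeplitz matrices. It is therefore an explicitly given sum of at most $2N$ matrices of rank one.

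Khichane and Neiger [18, Theorem 1.1 and the discussion following it] show how to use such a representation. Given $r$ summands for an $a\times b$ matrix over any field, they compute its nullspace and rank deterministically in $r^{O(1)}(a+b)\log^{O(1)}(a+b)$ operations. This proves part 3. ∎

A layer cut excluded from part 1 needs at least seven relays. Hence part 1 covers every network with at most six relays. It also covers networks of any depth with at most three relays in each layer. Part 3 reduces the exponent of $q$ for finding the value $C$ to one, from five in [3] and three in [4], [5].

### B. Proof of Hardness

**Theorem 2.** Fix any shape with a critical layer cut. The following hold for networks of this shape, even with only two coarse relays.

1. Computing $C$ is #P-hard. For every fixed $0<\varepsilon<1$, so is computing it within an additive error of $q^{1-\varepsilon}$.
2. Under ETH, $C$ cannot be computed in time $q^{o(1/(\log\log q)^2)}$.

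*Proof.* A critical layer cut is neither the first nor the last. Place the block of Table I in it, with $U_1$ and $U_4$ at marked super nodes. Lemmas 1 and 2 give a network of the required shape with
$$q=3n,\qquad C=3n-k+\operatorname{rank}H. \tag{6}$$
With the parameters of Lemma 5, we recover $\#\varphi=(C-3n+k)/(2r+3)$. Thus computing $C$ is #P-hard.

Next, multiply every gain and resolution by $\lambda=(2q)^{\lceil1/\varepsilon\rceil}$. This preserves the shape and increases the input length only polynomially. Grouping the levels by residue modulo $\lambda$ splits every cut matrix into $\lambda$ copies of the original. The new capacity is therefore $\lambda C$. The permitted error is $(\lambda q)^{1-\varepsilon}<\lambda/2$, so rounding recovers $C$. This proves part 1.

For part 2, let $\varphi$ be a 3-CNF formula of size $\sigma$ with $r$ variables. Let $m$ be the least multiple of four exceeding $r$. Apply Lemma 4 to the formula $\Phi(i)$ that evaluates $\varphi$ on the lowest $r$ bits of $i$. Take $k=2^{m-1}$ and $t=\tau+k-1$.

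The entries of $H$ are the values $\Phi(0),\dots,\Phi(2k-2)$, and these cover every assignment of $\varphi$. By (6), $\varphi$ is satisfiable exactly when $C>3n-k$. Since $\log q=O(\sigma\log^2\sigma)$, the stated running time would be $2^{o(\sigma)}$, contradicting ETH. ∎

Theorem 1(2) and Theorem 2 together classify every fixed shape. The smallest hard shape has layer sizes $1,4,3,1$. It remains to show that the exponent in Theorem 1(3) is optimal when the shape may grow.

**Theorem 3.** Assume randomized SETH. For no $\varepsilon>0$ can a bounded-error algorithm compute $C$ in time $N^{O(1)}q^{1-\varepsilon}$. This holds even for four-layer networks with two coarse relays and with $C\in\{q-1,q\}$.

*Proof.* Abboud, Bringmann, Hermelin and Shabtay [20, Theorem 1] prove the following under SETH. For every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum with $r$ numbers and target $T$ cannot be solved in time $O(T^{1-\varepsilon}2^{\delta r})$. Their proof is a reduction, so it also applies to bounded-error algorithms under randomized SETH.

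Let $a_1,\dots,a_r$ and $T\ge1$ be an instance. Choose independent uniform weights $w_l\in\{1,\dots,2r\}$. If a solution exists, then with probability at least $1/2$ the solution of least total weight is unique, by the isolation lemma [21].

Put $E=2r^2+1$ and $b_l=Ea_l+w_l$. Let $c_t\in\{0,1\}$ be the coefficient of $x^t$ in $\prod_l(1+x^{b_l})$ over $\mathbb F_2$. For $0\le w<E$, the coefficient $c_{ET+w}$ is the parity of the number of solutions of total weight $w$. These $E$ coefficients all vanish if there is no solution. Otherwise, with probability at least $1/2$, one of them is nonzero.

To find one such $c_t$, put $n=t+1$. Use $2r+1$ transmitters, sending $f_0,\dots,f_r$ and $g_1,\dots,g_r$. Give $f_0$ resolution $1$, give $f_r$ resolution $t$, and give all others resolution $n$. Use $2r$ receivers whose kernel conditions are
$$g_l+f_{l-1}\equiv0,\qquad f_l+f_{l-1}+x^{b_l}g_l\equiv0\pmod{x^n}\qquad(1\le l\le r).$$
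As in Table I, a coefficient $x^e$ is realized by the gain $(n-e)^+$.

All inputs in the kernel are determined by the bit $f_0$, and $f_r\equiv f_0\prod_l(1+x^{b_l})$. Since $\deg f_r<t$, the choice $f_0=1$ is possible exactly when $c_t=0$. The total resolution is $2rn$. Lemma 1 therefore gives a four-layer network with
$$N=4r+3,\qquad q=2rn=O(r^3T),\qquad C=q-1+c_t.$$
Only the transmitters of $f_0$ and $f_r$ are coarse.

The supposed algorithm, repeated to reduce its error, would find all $E$ coefficients in time $r^{O(1)}T^{1-\varepsilon}$. Repeating with fresh weights would solve Subset Sum with bounded error, a contradiction. ∎

Since $C\ge q-1$ in these networks, Theorem 3 also rules out time $(N\log q)^{O(1)}C^{1-\varepsilon}$ under the same hypothesis.

One case is not settled by these theorems. For wide layer cuts with at most one coarse transmitter, we do not know whether the factor $M^{O(M)}$ in Theorem 1(2) can be made polynomial. Doing so deterministically, even when all transmitters are full, would derandomize identity testing for symbolic determinants over $\mathbb F_2$.

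To see this, take an $r\times r$ matrix whose entries are $0$, $1$ or variables $\xi_1,\dots,\xi_s$. Substitute $\xi_l=x^{(r+1)^{l-1}}$. This preserves whether the determinant vanishes, and every minor gets degree less than $n=(r+1)^s$. Realize an entry $x^e$ by gain $n-e$, and a zero entry by gain zero. By (5) and Lemma 1, the capacity exceeds $(r-1)n$ exactly when the determinant is nonzero.

## V. Conclusions

Once two relays may be coarse, the dependence of capacity algorithms on the number of signal levels cannot be made polylogarithmic unless #P problems are solvable in polynomial time. This already holds for nine super nodes. For fixed shapes, a critical layer cut is the only source of hardness. For growing networks, the exponent of the number of levels can be lowered to one and, under randomized SETH, no further. The complexity for unbounded width with no coarse relays remains open.
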